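\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\OFF}{OFF}
\DeclareMathOperator{\PWF}{PWF}
\DeclareMathOperator{\ent}{in}
\DeclareMathOperator{\out}{out}

\title{Nearly optimal algorithms for $k$-server on HSTs,\\ with and without predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-server problem on hierarchically separated trees (HSTs) generalizes
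caching and weighted caching. Its randomized competitive ratio is known to lie
between $\Omega(\log k)$ and the bound $O(\log^2 k)$ proved by Bubeck, Cohen,
Lee, Lee, and M\k{a}dry in 2018. We give an
$O(\log k\log\log k)$-competitive algorithm for every HST. We also give an
$O(\log n)$-competitive algorithm for HSTs with $n$ leaves, which proves the
randomized $k$-server conjecture for all HSTs of size polynomial in $k$.
Both algorithms add one random potential to the work function and follow the
minimizer. Their analysis is short and needs no additive constant.
As an application, we obtain an algorithm which receives one action prediction
per $a$ requests and whose competitive ratio is nearly logarithmic in both $a$
and the prediction error. For weighted caching, it is logarithmic.
\end{abstract}

\section{Introduction}

The $k$-server problem, posed by Manasse, McGeoch, and Sleator~\cite{MMS90},
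asks us to operate $k$ servers in a metric space. Points of the space are
requested one at a time. Each request has to be covered by a server before the
next one is revealed, and we pay the total distance travelled.
On a uniform metric this is caching~\cite{ST85}, with points as pages and
servers as cache slots.

A richer case is that of an {\em ultrametric}, where the points form nested
clusters and the cost of a move depends on the smallest cluster containing both
endpoints. Up to a constant factor, ultrametrics are the same as
{\em hierarchically separated trees} (HSTs). They include weighted caching, and
every finite metric can be approximated by a random HST~\cite{Bartal96,FRT04}.

The randomized $k$-server conjecture asserted that the competitive ratio
$\Theta(\log k)$ of caching is the right answer in every metric space.
Bubeck, Coester, and Rabani~\cite{BCR23} proved the lower bound $\Omega(\log k)$
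for every space with more than $k$ points, but refuted the conjecture by
constructing spaces which require $\Omega(\log^2 k)$.
A recent preprint~\cite{OpenAI26a} gives a matching bound $O(\log^2k)$ for all
metrics. The counterexamples, however, are far from ultrametrics. On HSTs the
conjecture has remained open, and the best upper bound has been the
$O(\log^2 k)$ of Bubeck et al.~\cite{BCLLM18}. In particular, it was not known
whether HSTs are asymptotically easier than arbitrary metrics.

This gap also limits algorithms which use predictions. Such algorithms are
judged by three quantities.

{\em Consistency.} The competitive ratio when the predictions are exact.

{\em Robustness.} The competitive ratio when the predictions are arbitrary.

{\em Smoothness.} The competitive ratio as a function of the prediction error.

Abdel Sadek and Eli\'a\v{s}~\cite{SE24} studied these quantities when
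predictions are scarce. For general metrical task systems (MTS), with one action
prediction per $a$ steps and total error $\eta$, they obtained the ratio
$O(a(1+\eta/\OPT))$. For caching they did much better, and they named sublinear
smoothness for other problems, weighted caching included, as an open problem.
Between two predictions an algorithm is on its own. Hence good smoothness, as
well as good robustness, calls for a good algorithm without predictions.
In this paper we design one.

\subsection{Our results}

Throughout, the adversary is oblivious and $\log x$ stands for
$\max\{1,\log_2x\}$. An algorithm is {\em strictly $c$-competitive} if its
expected cost is at most $c\cdot\OPT$ on every input.
Our main result determines the competitive ratio on HSTs up to a factor
$O(\log\log k)$.

\begin{theorem}
\label{thm:main}
On every finite ultrametric, there is a randomized algorithm for $k$-server
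which is strictly $O(\log k\log\log k)$-competitive. On an HST of depth $D$,
there is also one which is strictly $O(\log k\log D)$-competitive.
\end{theorem}

The algorithm is a small modification of the classical work function algorithm.
Before the first request, we draw a random function $\xi$ on the points.
When $r$ is requested and our configuration $S$ does not cover it, we move the
server $s$ which minimizes $w(S-s+r)-\xi(s)$, where $w$ is the work function.
The classical rule has $+d(s,r)$ in place of $-\xi(s)$.
A different distribution of $\xi$ gives our second result.

\begin{theorem}
\label{thm:logn}
On every ultrametric with $n$ points, there is a randomized algorithm for
$k$-server which is strictly $O(\log n)$-competitive.
\end{theorem}

Together with the lower bound of~\cite{BCR23}, this shows that the competitive
ratio is $\Theta(\log k)$ on every ultrametric with $k<n\le k^{O(1)}$ points.
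For larger $n$, we do not know how to remove the factor $\log\log k$.
Table~\ref{tab:results} compares the bounds.

\begin{table}[t]
\caption{Randomized $k$-server on HSTs. The lower bound is $\Omega(\log k)$ in each row.}
\label{tab:results}
\centering
\begin{tabular}{lcc}
\toprule
HST & previous bound~\cite{BCLLM18} & this paper\\
\midrule
arbitrary & $O(\log^2k)$ & $O(\log k\log\log k)$\\
depth $D$ & $O(D\log k)$ & $O(\log D\log k)$\\
$k^{O(1)}$ leaves & $O(\log^2k)$ & $O(\log k)$\\
\bottomrule
\end{tabular}
\end{table}

Every $n$-point metric is dominated by a random ultrametric which stretches
each distance by $O(\log n)$ in expectation~\cite{FRT04}. Running our algorithms
on this ultrametric gives the following.

\begin{corollary}
\label{cor:general}
On every metric with $n$ points, there is a strictly
$O(\log n\cdot\min\{\log n,\,\log k\log\log k\})$-competitive randomized
algorithm for $k$-server.
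\end{corollary}

This does not improve the ratio of~\cite{OpenAI26a}. For $n\le k^{O(1)}$ it
attains the same optimal order, using an explicit algorithm which computes $k$
minimum-cost matchings per request.

Our analysis also applies with the number of requests in place of $k$.
This leads to a result for the well-separated queries of~\cite{SE24}.

\begin{theorem}
\label{thm:pred}
For every HST and every integer $a\ge1$, there is a randomized algorithm for
$k$-server which receives one action prediction per $a$ requests and has the
following guarantee. Let $\OFF>0$ be the cost of any offline solution, let
$\eta$ be the prediction error with respect to it, and let
$\tau=\min\{k,\,a(1+\eta/\OFF)\}$. Then the expected cost is at most
\[ O(\log\tau\log\log\tau)\cdot\OFF+\alpha, \]
where $\alpha$ depends only on $k$ and the metric.
For weighted caching, the factor is $O(\log\tau)$.
\end{theorem}

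The analysis rests on one identity. Let $G_t\ge0$ be the increase of
$\min(w+\xi)$ caused by request $t$. These increases sum to $O(\OPT)$.
The derivative of $G_t$ with respect to the noise on a cluster records whether
our server enters that cluster. Integration by parts therefore bounds the
expected movement in terms of $G_t$ itself. Two further observations remove the
dependence on the tree. Only $O(\log k)$ clusters per request need to be
counted, and events of probability much smaller than $1/k$ can be paid for by
the deterministic analysis of the work function algorithm.

\subsection{Related work}

The closest work is that of Bubeck et al.~\cite{BCLLM18}. They obtain the bounds
in Table~\ref{tab:results} by mirror descent on a fractional relaxation,
improving on~\cite{CMP08,BBMN15}; see also~\cite{BGMN19}.
The ratio $O(\log k)$ was known for caching~\cite{FKL91}, weighted
caching~\cite{BBN12}, and HSTs of constant depth~\cite{BCLLM18}. For HSTs with
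$k+1$ leaves, it follows from results on MTS~\cite{BCLL19,CL19}.

On general metrics, Coester and Cosson~\cite{CC26} study randomized algorithms
running in polynomial time. The bound of~\cite{OpenAI26a} is given a
polynomial-time implementation in~\cite{OpenAI26b}, at the price of an additive
constant which may be very large.
The deterministic work function algorithm was shown to be $(2k-1)$-competitive
by Koutsoupias and Papadimitriou~\cite{KP95}, and the deterministic $k$-server
conjecture was recently proved by Coester, Koutsoupias, and
Zbysi\'nski~\cite{CKZ26}.

Several of our ingredients come from earlier work.
Following a perturbed leader is a classical method in online
learning~\cite{KV05}, and Abernethy et al.~\cite{ALST14} analyze it through
derivatives of a smoothed potential.
For convex body chasing, Sellke~\cite{Sellke20}, building on~\cite{BKLLS20},
averages the minimizers of linear perturbations of the work function and bounds
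their movement by the divergence theorem. Our integration by parts is modelled
on that argument.
For caching, Brodal, Moruz, and Negoescu~\cite{BMN15} combine work functions
with random priorities.
Lemma~\ref{lem:extended} adapts the duality lemma of~\cite{KP95} and the
potential of Koutsoupias~\cite{Kou99}. Heavy and light children are due to
Sleator and Tarjan~\cite{ST83}, and the rates in Section~\ref{sec:logn} resemble
the learning rates of Coester and Lee~\cite{CL19}.

Caching with predictions was initiated by Lykouris and
Vassilvitskii~\cite{LV21}. Action predictions are due to Antoniadis et
al.~\cite{ACEPS20}, who proved linear smoothness for MTS and logarithmic
smoothness for caching. Weighted caching with other kinds of predictions is
treated in~\cite{JPS22,BCKPV22}.

\section{Preliminaries}

Let $(M,d)$ be a finite metric space with $n\ge2$ points. A {\em configuration}
is a multiset of $k$ points, and $d(X,Y)$ is the cost of a cheapest perfect
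matching between configurations $X$ and $Y$. We write $X-s+r$ for $X$ with one
copy of $s$ replaced by $r$. The initial configuration is $S_0$ and the requests
are $r_1,\dots,r_T$.

For $\xi\colon M\to\R$, put $\xi(X)=\sum_{x\in X}\xi(x)$. We call $\xi$
{\em admissible} if $|\xi(x)-\xi(y)|\le d(x,y)/2$ for all points $x,y$.
The same inequality then holds for configurations.

\subsection{Work functions}

The {\em work function} $w_t(X)$ is the least cost of starting in $S_0$, serving
$r_1,\dots,r_t$, and ending in $X$. Thus $\OPT=\min_Xw_T(X)$,
$w_t(X)\ge d(S_0,X)$, and
\begin{equation}
\label{eq:wf}
w_0(X)=d(S_0,X),\qquad w_t(X)=\min_{Y\ni r_t}\{w_{t-1}(Y)+d(Y,X)\}.
\end{equation}
We need the following form of quasiconvexity.

\begin{proposition}[Koutsoupias and Papadimitriou~\cite{KP95}]
\label{prop:exchange}
For all configurations $X,Y$ and every $r\in Y$, there is $s\in X$ such that
\[ w_t(X-s+r)+w_t(Y-r+s)\le w_t(X)+w_t(Y). \]
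\end{proposition}

We recall the reason. The value $w_t(X)$ is the cost of a cheapest perfect
matching in which each request and each point of $X$ chooses a distinct
predecessor, namely an initial server or an earlier request. Superimpose optimal
matchings for $X$ and $Y$, keeping the points of $X$ and of $Y$ as separate
vertices. The alternating path which starts at $r$ ends at some $s\in X$.
Exchanging its edges gives matchings for $X-s+r$ and $Y-r+s$.

\subsection{HSTs, heavy and light nodes}
\label{sec:hst}

An {\em HST} is a rooted tree with leaf set $M$ in which every internal node $u$
has a label $\Delta_u>0$, at most one fifth of the label of its parent. The
distance between distinct leaves is the label of their lowest common ancestor.
Rounding the distances of an ultrametric up to powers of $5$ produces an HST.
This changes distances by a factor of at most $5$ and does not increase the
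depth. It is therefore enough to prove our theorems for HSTs in this sense.

We identify a node $v$ with the set of leaves below it and write $X(v)$ for the
number of servers of $X$ in $v$. A non-root node $v$ has a parent $p(v)$ and a
{\em length} $\ell_v=\Delta_{p(v)}$. Sums involving $\ell_v$ range over non-root
nodes.

\begin{observation}
\label{obs:geom}
Let $x\ne y$ be leaves. Among the nodes containing $x$ but not $y$, the highest
has length $d(x,y)$ and the others have total length at most $d(x,y)/4$.
Consequently, $\sum_v\ell_v|X(v)-Y(v)|\le\frac52d(X,Y)$ for all configurations
$X,Y$.
\end{observation}

The first claim is a geometric series. The second follows by applying the first,
in both directions, to each pair of an optimal matching.

A {\em designation} declares one child of each internal node {\em heavy} and the
other children {\em light}. The {\em light depth} of the tree is the least $D$
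such that, in some designation, every leaf lies in at most $D$ light nodes.
It never exceeds the depth.

In weighted caching, loading page $x$ costs $c_x>0$. Round the weights up to
powers of $5$ and put $d(x,y)=\max\{c_x,c_y\}$ for $x\ne y$. The total loaded and
evicted weights differ by a bounded amount, so the movement cost equals the
loading cost up to a constant factor and an additive constant. In the resulting
HST, every node has at most one internal child. Its light depth is thus $1$.

\subsection{Action predictions}

At each time $ia$, the algorithm receives a predicted configuration $P_i$.
If an offline solution is in configuration $O_t$ at time $t$, the error with
respect to that solution is $\eta=\sum_id(P_i,O_{ia})$~\cite{ACEPS20,SE24}.
We combine algorithms using the following result, in the form stated
in~\cite{ACEPS20}. It applies to $k$-server, which is an MTS on configurations.

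\begin{proposition}[Blum and Burch~\cite{BB00}]
\label{prop:combine}
Given $N$ online algorithms for an MTS of diameter $\Delta$ and
$0<\epsilon<1/2$, there is a randomized algorithm whose expected cost on every
input is at most $1+\epsilon$ times the least of their costs, plus
$O(\Delta\epsilon^{-1}\log N)$.
\end{proposition}

\section{Perturbed work functions}
\label{sec:pwf}

All our results use the algorithm $\PWF$ (Algorithm~\ref{alg:pwf}).
Its only randomness is in the choice of $\xi$. Ties are broken by a fixed order
of the points. We write $\cost$ for its total movement.

\begin{algorithm2e}
\caption{$\PWF$ (perturbed work function)}
\label{alg:pwf}
draw an admissible function $\xi$\;
\For{$t=1,\dots,T$}{
  \uIf{$r_t\in S_{t-1}$}{$S_t:=S_{t-1}$\;}
  \Else{
    choose $s\in S_{t-1}$ minimizing $w_{t-1}(S_{t-1}-s+r_t)-\xi(s)$\;
    $S_t:=S_{t-1}-s+r_t$\;
  }
}
\end{algorithm2e}

For admissible $\xi$, define
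\[
\Phi_t(\xi)=\min_X\{w_t(X)+\xi(X)\}-\xi(S_0),
\qquad G_t(\xi)=\Phi_t(\xi)-\Phi_{t-1}(\xi).
\]

\subsection{Analysis in an arbitrary metric}

By \eqref{eq:wf} and the inequality $d(Y,X)+\xi(X)\ge\xi(Y)$, we have
\begin{equation}
\label{eq:constrained}
\min_X\{w_t(X)+\xi(X)\}=\min_{Y\ni r_t}\{w_{t-1}(Y)+\xi(Y)\}.
\end{equation}
Every minimizer on the right is also a minimizer on the left, because
$w_t(Y)\le w_{t-1}(Y)$ when $r_t\in Y$.

\begin{lemma}
\label{lem:leader}
Let $\xi$ be admissible. For every $t$, the configuration $S_t$ minimizes
$w_t+\xi$. Moreover,
\[
G_t(\xi)\ge0,\qquad \sum_{t=1}^TG_t(\xi)=\Phi_T(\xi)\le\tfrac32\OPT,
\qquad d(S_0,S_T)\le3\OPT.
\]
\end{lemma}
\begin{proof}
By admissibility, $S_0$ minimizes $w_0+\xi$, and so $\Phi_0(\xi)=0$.
Suppose that $X=S_{t-1}$ minimizes $F=w_{t-1}+\xi$. If $r_t\in X$, we are done
by \eqref{eq:constrained}. Otherwise, let $Y$ minimize $F$ among the
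configurations containing $r_t$. Proposition~\ref{prop:exchange} gives $s\in X$
with
\[ F(X-s+r_t)+F(Y-r_t+s)\le F(X)+F(Y), \]
since the terms with $\xi$ are equal on both sides. As $F(Y-r_t+s)\ge F(X)$, we
get $F(X-s+r_t)\le F(Y)$. The algorithm picks the swap with the least value of
$F$, so $S_t$ is a minimizer in \eqref{eq:constrained}.

Equation \eqref{eq:constrained} also shows that $G_t(\xi)\ge0$.
If $O$ is the final configuration of an optimal solution, then
$\Phi_T(\xi)\le\OPT+d(S_0,O)/2\le\frac32\OPT$. Finally,
$\Phi_T(\xi)=w_T(S_T)+\xi(S_T)-\xi(S_0)\ge d(S_0,S_T)/2$.
\end{proof}

The next lemma bounds the sum of the increments when a different, worst possible
$\xi$ is used at each step. We will use it to pay for rare values of the noise.
Let $\xi^x=-d(x,\cdot)/2$, which is admissible, and let
$\Gamma_t=G_t(\xi^{r_t})$.

\begin{lemma}
\label{lem:extended}
We have $G_t(\xi)\le\Gamma_t$ for every admissible $\xi$, and
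$\sum_t\Gamma_t\le\frac52\min\{k,T\}\OPT$.
\end{lemma}
\begin{proof}
Write $w=w_{t-1}$ and $r=r_t$. Let $X$ minimize $w+\xi$, and let $Y$ minimize
$w+\xi^r$ among the configurations containing $r$. Take $s\in X$ from
Proposition~\ref{prop:exchange}. Using \eqref{eq:constrained} in the first and
last steps,
\begin{align*}
G_t(\xi)&\le w(X-s+r)-w(X)+\xi(r)-\xi(s)\\
&\le w(Y)-w(Y-r+s)+d(r,s)/2\\
&=(w+\xi^r)(Y)-(w+\xi^r)(Y-r+s)\;\le\;\Gamma_t.
\end{align*}

By Lemma~\ref{lem:leader}, each $\Gamma_t$ is at most $\frac32\OPT$, which gives
the bound in terms of $T$. For the bound in terms of $k$, let $o_t^j$ be the
position of server $j$ at time $t$ in an optimal solution. One of these positions
is $r_t$, so $\Gamma_t\le\sum_jG_t(\xi^{o_t^j})$. The functions $\xi^x$ and
$\xi^y$ differ by at most $k\,d(x,y)/2$ on every configuration, hence
$|\Phi_t(\xi^x)-\Phi_t(\xi^y)|\le k\,d(x,y)$. Therefore, for each $j$,
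\[
\sum_tG_t(\xi^{o_t^j})
\le\sum_t\Big(\Phi_t(\xi^{o_t^j})-\Phi_{t-1}(\xi^{o_{t-1}^j})
 +k\,d(o_{t-1}^j,o_t^j)\Big)
\le\tfrac32\OPT+k\sum_td(o_{t-1}^j,o_t^j).
\]
Summing over $j$ gives $\frac52k\OPT$.
\end{proof}

\subsection{Analysis on an HST}

Give every non-root node $v$ a number $g_v\in[0,1]$, called its {\em noise}, and
set
\begin{equation}
\label{eq:xi}
\xi(x)=\frac13\sum_{v\ni x}\ell_v\,g_v .
\end{equation}
By Observation~\ref{obs:geom}, $\xi(x)-\xi(y)\le\frac5{12}d(x,y)$, so $\xi$ is
admissible. From now on, $G_t$ means $G_t(\xi)$ for this $\xi$.
Observation~\ref{obs:geom} and Lemma~\ref{lem:leader} give
\begin{equation}
\label{eq:net}
\sum_v\ell_v\,|S_T(v)-S_0(v)|\le8\OPT.
\end{equation}

Let $\ent_t(v)$ and $\out_t(v)$ be the indicators that a server of $\PWF$ enters
$v$ and leaves $v$ at time $t$, respectively. Here is the identity mentioned in
the introduction.

\begin{lemma}
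\label{lem:derivative}
Fix the noise of all nodes except $v$. Then $G_t$ is a continuous piecewise
linear function of $g_v$ and, at all but finitely many points,
\[
\frac{\partial G_t}{\partial g_v}=
\begin{cases}
\phantom{-}\frac13\ell_v\ent_t(v)&\text{if }r_t\in v,\\[2pt]
-\frac13\ell_v\out_t(v)&\text{if }r_t\notin v.
\end{cases}
\]
\end{lemma}
\begin{proof}
As a function of $g_v$, $\Phi_t$ is the minimum of finitely many affine
functions, one for each configuration $X$, with slope
$\frac13\ell_v(X(v)-S_0(v))$. By Lemma~\ref{lem:leader}, $S_t$ attains the
minimum. At every interior point which is not a breakpoint, the derivative of
$\Phi_t$ is thus $\frac13\ell_v(S_t(v)-S_0(v))$. The same holds at time $t-1$,
so the derivative of $G_t$ is $\frac13\ell_v(S_t(v)-S_{t-1}(v))$.
It remains to note that at most one server moves, and it moves to $r_t$.
\end{proof}

It suffices to count the traffic through light nodes. For each of them, we may
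count arrivals, departures, or any mixture of the two.

\begin{lemma}
\label{lem:light}
For every value of the noise, every designation, and all numbers
$\psi_v\in[0,1]$,
\[
\cost\le2\sum_t\sum_{v\text{ light}}\ell_v
\big((1-\psi_v)\ent_t(v)+\psi_v\out_t(v)\big)+8\OPT.
\]
\end{lemma}
\begin{proof}
Put $I_v=\sum_t\ent_t(v)$ and $U_v=\sum_t\out_t(v)$. A move from $s$ to $r$
leaves one child of their lowest common ancestor and enters another. Both have
length $d(s,r)$ and at least one is light. Hence
$\cost\le\sum_{v\text{ light}}\ell_v(I_v+U_v)$. Now use
\[ I_v+U_v=2\big((1-\psi_v)I_v+\psi_vU_v\big)+(2\psi_v-1)(I_v-U_v), \]
together with $I_v-U_v=S_T(v)-S_0(v)$ and \eqref{eq:net}.
\end{proof}

\section{Unbounded number of points}
\label{sec:main}

In this section, we prove Theorem~\ref{thm:main} in the following stronger form.
To recover it, take $q=k$.

\begin{theorem}
\label{thm:general}
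Consider an HST of light depth $D$ and an integer $q\ge1$. There is a
distribution of the noise such that, on every input with $\min\{k,T\}\le q$,
\[ \E[\cost]\le O\big(\log q\cdot\log\min\{D,\log q\}\big)\cdot\OPT. \]
\end{theorem}

Set
\[ B=\lceil\log_2q\rceil+2,\qquad L=\min\{B,\max\{D,2\}\}, \]
so that $2\le L\le B$. Let the $z_v$ be independent exponential random variables
with mean $1$, and choose the noise
\begin{equation}
\label{eq:noise}
g_v=\varphi(z_v),\qquad\text{where}\quad
\varphi(z)=\frac1{\ln L}\,\ln\frac{B+Lz}{B+z}.
\end{equation}
The function $\varphi$ increases from $0$ to $1$ on $[0,\infty)$.
When $L=B$, it behaves like $\ln(1+z)/\ln B$ for $z\le B$. The division by
$\ln B$ keeps $\xi$ admissible, and it is the only source of the factor
$\log\log k$.

The main lemma says that any $L$ nodes above the request can be paid for
together. Its proof is deferred to Section~\ref{sec:noise}.

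\begin{lemma}
\label{lem:main}
Suppose that $\min\{k,T\}\le q$. For each $t$, let $J_t$ be a set of at most $L$
non-root nodes containing $r_t$. These sets may depend on the input, but not on
the realized noise. Then
\[ \sum_t\sum_{v\in J_t}\ell_v\,\E[\ent_t(v)]\le1536\,B\ln L\cdot\OPT. \]
\end{lemma}

\subsection{Choosing the nodes to count}

A request may have arbitrarily many ancestors. The next lemma selects
$O(\log k)$ of them according to the expected positions of the servers.
This selection is used only in the analysis.

\begin{lemma}
\label{lem:select}
For every input and every distribution of the noise, there are deterministic
sets $J_t$ of at most $\log_2k+2$ non-root nodes containing $r_t$ such that
\[ \E[\cost]\le5\sum_t\sum_{v\in J_t}\ell_v\,\E[\ent_t(v)]+8\OPT. \]
\end{lemma}
\begin{proof}
Call $\mu_t(v)=\E[S_t(v)]$ the {\em mass} of $v$. For an internal node $u$, let
\[
\pi_t(u)=\mu_t(u)-\max_{v:\,p(v)=u}\mu_t(v),
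\qquad\text{and put}\quad \Pi_t=\sum_u\Delta_u\,\pi_t(u).
\]
The quantity $\pi_t(u)$ is the minimum, over the children $v$ of $u$, of the
total mass of the children other than $v$. It is therefore nondecreasing and
$1$-Lipschitz in the mass of each child. By \eqref{eq:net}, this gives
$\Pi_0-\Pi_T\le8\OPT$.

Fix $t$, and let $v_0,\dots,v_h=r_t$ be the path from the root to the request.
Put $f_i=\E[\ent_t(v_i)]=\mu_t(v_i)-\mu_{t-1}(v_i)$, with $f_0=0$.
The probability that a server moves to $r_t$ from $v_{i-1}\setminus v_i$ is
$f_i-f_{i-1}$. So the expected cost of step $t$ is
\[ c_t=\sum_{i=1}^h\ell_{v_i}(f_i-f_{i-1}). \]

Call an index $i\ge1$ {\em minor} if some sibling of $v_i$ has larger mass than
$v_i$ at time $t-1$. We compare $\pi_t(u)$ with $\pi_{t-1}(u)$ in three cases.
Note that only nodes containing $r_t$ can gain mass.
\begin{itemize}
\item If $u$ is not on the path, no child of $u$ gains mass, and $\pi(u)$ does
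not increase.
\item If $u=v_{i-1}$ and $i$ is not minor, then $v_i$ remains a child of largest
mass, and $\pi(u)$ changes by exactly $f_{i-1}-f_i$. This cancels term $i$ of
$c_t$.
\item If $u=v_{i-1}$ and $i$ is minor, then $\pi(u)$ increases by at most $f_i$.
\end{itemize}
It follows that
\begin{equation}
\label{eq:amortized}
c_t+\Pi_t-\Pi_{t-1}\le2\sum_{i\text{ minor}}\ell_{v_i}f_i.
\end{equation}

Let $j$ be the first index with $\mu_{t-1}(v_j)<1/2$, or $j=h+1$ if there is
none. The root has mass $k$, so $j\ge1$. Every minor index $i$ satisfies
$\mu_{t-1}(v_i)\le\mu_{t-1}(v_{i-1})/2$. Hence at most $\log_2(2k)$ minor indices
are smaller than $j$. Let $J_t$ consist of the corresponding nodes, together
with $v_j$ if $j\le h$.

If $j\le h$, then $\mu_t(v_j)\ge1$ because $r_t$ is served, and so $f_j>1/2$.
Thus
\[ \sum_{i\ge j}\ell_{v_i}f_i\le\tfrac54\ell_{v_j}\le\tfrac52\ell_{v_j}f_j. \]
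In either case, the right-hand side of \eqref{eq:amortized} is at most
$5\sum_{v\in J_t}\ell_v\E[\ent_t(v)]$. Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We show that $\E[\cost]=O(B\ln L)\cdot\OPT$. There are three cases.

If $D\le L$, take a designation attaining the light depth, and let $J_t$ be the
set of light nodes containing $r_t$. Apply Lemma~\ref{lem:light} with all
$\psi_v=0$, followed by Lemma~\ref{lem:main}.

If $D>L$ and $k\le q$, then $L=B\ge\log_2k+2$. Apply Lemma~\ref{lem:select},
followed by Lemma~\ref{lem:main}.

If $D>L$ and $T\le q$, then again $L=B$. At every internal node, designate as
heavy a child which receives the largest number of the $T$ requests. A light node
receives at most half as many requests as its parent, so each $r_t$ lies in at
most $\log_2T\le L$ light nodes. Conclude as in the first case.
\end{proof}

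\subsection{Analysis of the noise}
\label{sec:noise}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Differentiating \eqref{eq:noise} and using $L/(L-1)\le2$, we get
\begin{equation}
\label{eq:H}
H(z):=\frac1{\varphi'(z)}=\frac{(B+Lz)(B+z)\ln L}{B(L-1)}
\le\frac{2\ln L}{B}\Big(\frac BL+z\Big)(B+z).
\end{equation}

Fix $t$ and $v\in J_t$, and condition on the noise of all other nodes. Let $G(z)$
be the value of $G_t$ when $z_v=z$. This function is nonnegative, bounded, and
Lipschitz. By Lemma~\ref{lem:derivative} and the chain rule,
$\frac13\ell_v\ent_t(v)=H(z)G'(z)$ for almost every $z$. Integration by parts
gives
\[
\int_0^\infty H(z)G'(z)e^{-z}\,dz
=-H(0)G(0)+\int_0^\infty G(z)\big(H(z)-H'(z)\big)e^{-z}\,dz
\le\int_0^\infty G(z)H(z)e^{-z}\,dz,
\]
because $G$, $H$, and $H'$ are nonnegative. Removing the conditioning, we obtain
$\ell_v\E[\ent_t(v)]\le3\,\E[G_tH(z_v)]$.

Let $Z=\sum_{v\in J_t}z_v$. Since $|J_t|\le L$ and $z_v\le Z$, inequality
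\eqref{eq:H} yields $\sum_{v\in J_t}H(z_v)\le\frac{2\ln L}B(B+Z)^2$. Therefore
\begin{equation}
\label{eq:parts}
\sum_{v\in J_t}\ell_v\,\E[\ent_t(v)]\le6B\ln L\cdot\E\big[G_t\,(1+Z/B)^2\big].
\end{equation}

The variables $G_t$ and $Z$ are correlated, so we split according to the size of
$Z$. If $Z\le7B$, then $(1+Z/B)^2\le64$. If $Z>7B$, we use $G_t\le\Gamma_t$ from
Lemma~\ref{lem:extended}, together with
\[ (1+Z/B)^2\le(1+Z/2)^2\le4e^{Z/4}\le4e^{Z/2}e^{-7B/4}. \]
As $J_t$ is deterministic, $\E[e^{Z/2}]=2^{|J_t|}\le2^B$. Since $\Gamma_t$ is
deterministic as well and $\ln2-7/4<-1$, we get
\[ \E\big[G_t\,(1+Z/B)^2\big]\le64\,\E[G_t]+4e^{-B}\,\Gamma_t. \]

Finally, $e^{-B}\le1/q$. Lemmas \ref{lem:leader} and \ref{lem:extended} thus give
$\sum_t\E[G_t]\le\frac32\OPT$ and $e^{-B}\sum_t\Gamma_t\le\frac52\OPT$.
The sum of \eqref{eq:parts} over $t$ is therefore at most
$6B\ln L\cdot64\cdot4\OPT$.
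\end{proof}

\section{Bounded number of points}
\label{sec:logn}

In this section, we prove Theorem~\ref{thm:logn} by adapting the noise to the
tree. Let $n_v$ be the number of leaves in $v$, and designate as heavy a child
with the most leaves. Heavy nodes get $g_v=0$. Each light node $v$ independently
gets a noise with density
\[
f_v(g)\propto e^{-\lambda_vg}\quad\text{on }[0,1],
\qquad\text{where }\lambda_v=2\ln\frac{n_{p(v)}}{n_v}.
\]
Note that $\Pr[g_v>1/2]\le e^{-\lambda_v/2}=n_v/n_{p(v)}$.

This density does not vanish at $g=1$, so counting arrivals as before would
leave a positive boundary term. We avoid it by counting departures from the
nodes whose noise is large. Let $\psi(g)=\max\{0,2g-1\}$.

For a leaf $x$, let $A(x)$ be the set of light nodes containing $x$. Let $C(x)$
be the set of light nodes which do not contain $x$ but whose parent does, and let
$N(x)$ be the number of $v\in C(x)$ with $g_v>1/2$. Define
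\[
Y_t=\sum_{v\in A(r_t)}\ell_v\big(1-\psi(g_v)\big)\ent_t(v)
+\sum_{v\in C(r_t)}\ell_v\,\psi(g_v)\out_t(v).
\]

\begin{lemma}
\label{lem:Y}
We have $\E[Y_t]\le3\,\E\big[G_t\cdot(4\log_2n+2N(r_t))\big]$.
\end{lemma}
\begin{proof}
Fix a light node $v$, condition on the other nodes, and write $G(g)\ge0$ for the
value of $G_t$ when $g_v=g$. Recall that $f_v'=-\lambda_vf_v$, $\psi(0)=0$, and
$\psi(1)=1$. If $v\in A(r_t)$, then by Lemma~\ref{lem:derivative} the expected
contribution of $v$ to $Y_t/3$ is
\[
\int_0^1G'(1-\psi)f_v
=-G(0)f_v(0)+\int_0^1G\big(\psi'+\lambda_v(1-\psi)\big)f_v
\le(2+\lambda_v)\int_0^1Gf_v.
\]
If $v\in C(r_t)$, it is
\[
-\int_0^1G'\psi f_v
=-G(1)f_v(1)+\int_0^1G\big(\psi'-\lambda_v\psi\big)f_v
\le2\int_{1/2}^1Gf_v.
\]
Now remove the conditioning and sum over $v$. A light node has at most half of
the leaves of its parent, so $|A(r_t)|\le\log_2n$. By telescoping along the path,
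$\sum_{v\in A(r_t)}\lambda_v\le2\ln n\le2\log_2n$.
\end{proof}

\begin{lemma}
\label{lem:N}
We have $\E[\max_xN(x)]\le2\log_2n$.
\end{lemma}
\begin{proof}
Let $v_0,\dots,v_h=x$ be the path from the root to $x$. Then
\[
\sum_{v\in C(x)}\Pr[g_v>1/2]
\le\sum_{i=1}^h\Big(1-\frac{n_{v_i}}{n_{v_{i-1}}}\Big)
\le\sum_{i=1}^h\ln\frac{n_{v_{i-1}}}{n_{v_i}}=\ln n.
\]
By independence, $\E[2^{N(x)}]=\prod_{v\in C(x)}(1+\Pr[g_v>1/2])\le n$.
Hence $\E[2^{\max_xN(x)}]\le n^2$, and Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logn}]
Apply Lemma~\ref{lem:light} with $\psi_v=\psi(g_v)$. The terms for time $t$ which
are missing from $Y_t$ are departures from nodes whose parent does not contain
$r_t$. By Observation~\ref{obs:geom}, they sum to at most a quarter of the
distance moved at time $t$. Thus $\cost\le2\sum_tY_t+\frac12\cost+8\OPT$, that
is,
\[ \cost\le4\sum_tY_t+16\OPT. \]
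The bound $\sum_tG_t\le\frac32\OPT$ holds for every value of the noise. So Lemmas
\ref{lem:Y} and \ref{lem:N} give
\[
\sum_t\E[Y_t]\le\tfrac92\OPT\cdot\E\big[4\log_2n+2\max_xN(x)\big]
\le36\log_2n\cdot\OPT.
\]
We conclude that $\E[\cost]\le(144\log_2n+16)\OPT$.
\end{proof}

\section{Well-separated queries to the predictor}

We now prove Theorem~\ref{thm:pred}. Let
$\rho(q)=C\log q\cdot\log\min\{D,\log q\}$ be the ratio in
Theorem~\ref{thm:general}, where $C\ge1$ is an absolute constant. The function
$\rho$ is nondecreasing and satisfies $\rho(2q)=O(\rho(q))$.

For an integer $m\ge1$, Algorithm~\ref{alg:restart} uses only every $m$th
prediction. This divides the expected error by $m$, while the competitive ratio
between two used predictions grows only slowly with $m$.

\begin{algorithm2e}
\caption{$\mathrm{Restart}_m$}
\label{alg:restart}
choose $j\in\{0,\dots,m-1\}$ uniformly at random\;
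run $\PWF$ from $S_0$, with the noise of Theorem~\ref{thm:general} for $q=am$\;
\ForEach{$i\ge1$ with $i\equiv j\pmod m$}{
  after serving $r_{ia}$, move to $P_i$\;
  start a new run of $\PWF$ with initial configuration $P_i$, a new work
  function, and fresh noise\;
}
\end{algorithm2e}

\begin{lemma}
\label{lem:restart}
For every offline solution, the expected cost of $\mathrm{Restart}_m$ is at most
$4\rho(am)\,(\OFF+\eta/m)$.
\end{lemma}
\begin{proof}
Fix $j$ and write $\rho=\rho(am)$. The restarts split the input into blocks of at
most $am$ requests. Consider one block. Let $c$ be the cost of the offline
solution during it, and let $e$ and $e'$ be the errors of the predictions which
open and close it, taken as $0$ if there is no such prediction.

Starting from the opening configuration, the block can be served at cost $e+c$.
By Theorem~\ref{thm:general}, the run of $\PWF$ costs at most $\rho(e+c)$ in
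expectation. By the triangle inequality, the move to the closing prediction costs
at most the cost of this run plus $e+c+e'$.

Let $\eta_j$ be the total error of the predictions used. Summing over the blocks,
the expected cost is at most
$(2\rho+1)(\OFF+\eta_j)+\eta_j\le4\rho(\OFF+\eta_j)$.
The average of $\eta_j$ over $j$ is $\eta/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
Use Proposition~\ref{prop:combine} with $\epsilon=1/4$ to combine $\PWF$ for
$q=k$ with the algorithms $\mathrm{Restart}_m$ for all powers of two $m\le2k$.
We apply it conditionally on their random choices. It then suffices to find one
of them with expected cost $O(\rho(\tau))\OFF$.

If $\tau=k$, take $\PWF$. Otherwise, take the power of two $m$ with
$1+\eta/\OFF\le m<2(1+\eta/\OFF)$. Then $am<2\tau<2k$, and
Lemma~\ref{lem:restart} gives expected cost at most $8\rho(2\tau)\OFF$.

In general, $\rho(\tau)=O(\log\tau\log\log\tau)$. For weighted caching we have
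$D=1$ by Section~\ref{sec:hst}, and so $\rho(\tau)=O(\log\tau)$.
\end{proof}

\section{Conclusions}

Following the minimizer of a randomly perturbed work function is nearly optimal
for $k$-server on every HST, and optimal up to a constant factor when the number
of leaves is polynomial in $k$. Restarting the same algorithm at occasional
predictions gives nearly logarithmic smoothness.

Whether $O(\log k)$ is achievable on HSTs of arbitrary size remains open.
Lemmas \ref{lem:leader} and \ref{lem:extended} hold in every metric space, so it
is also natural to ask for perturbations designed directly for other metrics.

\end{document}
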